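\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}

\title{\textbf{Online Learning to Rank from Adversarially Reordered Lists}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A list poisoning attacker who substitutes items can hijack every no-regret ranker. We ask what happens if the attacker can only reorder the list, but may do so secretly in every round. In the position-based model, reordering alone hijacks TopRank at logarithmic cost. Nevertheless, with $K$ positions and $L\ge 2K-1$ items, a polynomial-time ranker learns the true ranking under unlimited reordering, without knowing the position bias. For fixed $K$ and click probabilities bounded below, its regret is $\tilde O(T^{2/3}+\sqrt{LT})$, and we prove a matching lower bound. We also determine the minimax rate for every $L>K$ and every position bias. It is $\Theta(T^{2/3})$, $\Theta(T^{4/5})$ or $\Theta(T)$ according to whether the first $K-L/2$ positions receive less than, exactly, or more than half of the user's attention.
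\end{abstract}

\section{Introduction}

In online learning to rank (OLTR), a ranker repeatedly selects an ordered list of $K$ out of $L$ items and learns from clicks. Users pay more attention to higher positions, so a click is normally interpreted together with the position of the item. Algorithms for the position-based model \cite{lagree} and for general stochastic click models \cite{zoghi,toprank} assume that the user sees the order that the ranker chose.

The list poisoning attacks of Wang et al.\ \cite{wang} break this assumption. Their attacker, for example a browser extension, edits the list on its way to the user and leaves the clicks untouched. They show that by uploading unattractive items and substituting them into the list, it can promote a target against any no-regret ranker at sublinear cost. Existing defenses for OLTR \cite{golrezaei,xie,robustcascade} have guarantees that degrade with the amount of corruption and become empty if every round is attacked.

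A list allows an edit that has no counterpart for a single bandit arm. The attacker can keep the items and change only their order. This needs no uploaded item and no fake click, yet it lets the attacker decide which items receive the user's attention. \emph{Can a ranker learn the true order if an adversary chooses, and hides, the displayed order in every round?}

In this paper, we answer this question for the position-based model. We first show that the threat is real: moving a target to the front hijacks TopRank at cost $O(\log T)$ (Theorem \ref{thm:mtf}). We then construct \texttt{BalanceRank}, which withstands reordering at any cost when $L\ge 2K-1$ (Theorem \ref{thm:upper}). It exploits the fact that reordering redistributes attention but cannot change its total. For fixed $K$, its regret exceeds the usual $\sqrt{LT}$ by a term of order $T^{2/3}$ that does not grow with $L$, and this term is unavoidable (Theorem \ref{thm:lower}). Finally, we give a single inequality that decides for all $L>K$ whether sublinear regret is possible, and we find the rate $T^{4/5}$ on its boundary (Theorem \ref{thm:tri}).

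\section{Preliminaries}

\subsection{Online learning to rank}
The items form the set $[L]=\{1,\dots,L\}$, with $L>K\ge2$. Item $i$ has an unknown attractiveness $\alpha_i\in(0,1]$, and ties are allowed. In round $t\le T$ the ranker selects a list $\cR_t=(\cR_t(1),\dots,\cR_t(K))$ of distinct items. It receives a click vector $C_t\in\{0,1\}^L$, which is indexed by items as in \cite{wang}.

\subsection{Position-based model}
Position $k$ has examination probability $\chi_k$, where $1\ge\chi_1\ge\dots\ge\chi_K>0$. We assume $\chi_1>\chi_K$, since otherwise order is irrelevant. Given the past and the displayed list, item $i$ at position $k$ is clicked with probability $\chi_k\alpha_i$. Items that are not displayed are not clicked. We write
\[
X=\sum_{k=1}^K\chi_k,\qquad \bar\chi=\frac XK,\qquad F(n)=\frac1X\sum_{k=1}^n\chi_k\quad(0\le n\le K).
\]
Thus $F(n)$ is the share of attention that goes to the first $n$ positions. It is strictly increasing and concave, and $F(n)>n/K$ for $0<n<K$.

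As in \cite{toprank,wang}, the model specifies only the marginal click probabilities. Our attack and our upper bounds hold for every joint law with these marginals. Our lower bounds use two particular laws. An \emph{independent} user clicks on different positions independently. A \emph{single-click} user clicks on at most one item.

\begin{assumption}\label{ass}
The ranker knows a number $\mu>0$ such that $\chi_K\alpha_i\ge\mu$ for all $i$.
\end{assumption}

\begin{definition}[Cumulative regret]
Let $r(\cR)=\sum_k\chi_k\alpha_{\cR(k)}$, and let $\cR^*$ list the $K$ most attractive items in decreasing order. Put $\reg(\cR)=r(\cR^*)-r(\cR)$ and $R(T)=\E\sum_{t=1}^T\reg(\cR_t)$.
\end{definition}

\subsection{Threat model}
\paragraph{Reordering attacks.}
After seeing $\cR_t$, the attacker displays a permutation $\tilde\cR_t$ of it. The attacker may randomize and may use $\alpha$, $\chi$ and the whole history. The ranker observes the clicks on $\tilde\cR_t$ but never sees $\tilde\cR_t$. Following \cite{wang}, the cost is the number of pairs $(t,k)$ with $\tilde\cR_t(k)\ne\cR_t(k)$, and $N_T(\tilde a)$ counts the rounds in which $\cR_t(1)$ is the target $\tilde a$.

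Both $R(T)$ and $N_T(\tilde a)$ refer to the ranker's own list. This is what the ranker has learned, and what it would serve to users outside the attacker's reach.

\begin{definition}[Minimax regret]
Given $L,K,\chi,\mu$, let $\mathfrak R(T)=\inf\sup R(T)$. The infimum is over rankers that know these parameters and $T$. The supremum is over all $\alpha$ satisfying Assumption \ref{ass}, all joint click laws, and all reordering attacks, with no limit on cost.
\end{definition}

\section{Move-to-front attack strategy}

The move-to-front attack (\texttt{MTF}) acts whenever $\tilde a$ is in $\cR_t$. It displays $\tilde a$ first and shifts the items that were above it down by one position. It uses no parameters and does not look at clicks. Like the attack-then-quit strategy of \cite{wang}, it relies on TopRank never reversing a comparison.

\begin{theorem}[Attack against TopRank]\label{thm:mtf}
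Suppose $g=\chi_1\alpha_{\tilde a}-\max\{\chi_2,\bar\chi\}\max_i\alpha_i$ is positive. Let TopRank run with confidence parameter $1/T$ and its constant $c_0=4\sqrt{2/\pi}/\mathrm{erf}(\sqrt2)$. Under \texttt{MTF}, with probability at least $1-2L/T$, we have $N_T(\tilde a)\ge T-T_1$ and the cost is at most $KT_1$, where
\[
T_1=\Big\lceil \frac{8L^2}{g^2K^2}\ln\big(c_0T^{3/2}\big)\Big\rceil .
\]
\end{theorem}

For $K=5$ and $\chi_k=1/k$, this covers every target that is more than half as attractive as the best item.

\section{A ranker immune to reordering}

\subsection{Conservation of attention}
Let $p_i=\bar\chi\alpha_i$ and $\theta_i=1/p_i\in[1,1/\mu]$. Whatever order is displayed,
\begin{equation}\label{eq:cons}
\E\big[\langle C_t,\theta\rangle\mid\text{past},\tilde\cR_t\big]=\sum_{k=1}^K\chi_k/\bar\chi=K .
\end{equation}
To \emph{probe} a list is to select it for $n$ consecutive rounds and record the average click vector $\hat c$. By (\ref{eq:cons}), every probe gives an approximate linear equation $\langle\hat c,\theta\rangle\approx K$. The attacker cannot falsify this equation. It does influence the coefficients, so it can try to keep the system singular.

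\paragraph{Example 1.}
Let $\chi=(1,1/2)$ and $(\alpha_1,\alpha_2)=(0.5,0.4)$. If the attacker displays item 2 first with probability $2/3$, both items have click rate $1/3$. It can produce the same rates when $\alpha_1$ and $\alpha_2$ are exchanged, so comparing the two items directly reveals nothing. Now add an item with $\alpha_3=0.4$ and probe $\{2,3\}$. The total click rate is $0.6$ in the first case and at least $0.65$ in the second, under every attack.

\subsection{\texttt{BalanceRank}}
\paragraph{Calibrating $2K-1$ items.}
Suppose the equations collected so far leave a direction $d$ undetermined. Among $2K-1$ coordinates of $d$, some $K$ have the same sign. Every displayed item has a positive click rate, so on these $K$ items the attacker cannot make the terms of $\langle\hat c,d\rangle$ cancel. Algorithm \ref{alg:cal} makes this argument quantitative. It measures progress by doubling a determinant, an idea from the barycentric spanners of Awerbuch and Kleinberg \cite{ak}. The parameters are
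\[
\kappa=\frac{\mu^2}8,\quad J=\Big\lceil(2K-1)\log_2\frac{4\sqrt K}{\kappa}\Big\rceil,\quad
B=\frac{2^{11}K^6}{\mu^8}\ln\big((K+2)T^2\big),\quad \eps_*=\Big(\frac{JB}T\Big)^{1/3}.
\]

\begin{algorithm}[ht]
\caption{\texttt{Calibrate}$(Q,n)$, for a set $Q$ of $2K-1$ items}\label{alg:cal}
\begin{algorithmic}[1]
\STATE $M\leftarrow(\kappa/4)I$, with rows and columns indexed by $Q$
\WHILE{some column $l$ of $M^{-1}$ has an entry of absolute value above $2/\kappa$}
\STATE Let $d$ be a multiple of that column with $\max_id_i=\|d\|_\infty=1$, and let $h$ be its median
\STATE Let $S$ index the $K$ largest entries of $d$ if $h\ge-\mu/(4K)$, and the $K$ smallest otherwise
\STATE Probe a list with item set $S$ for $n$ rounds, and overwrite row $l$ of $M$ by $(\hat c_i)_{i\in Q}$
\ENDWHILE
\STATE Return $(\hat\theta_i)_{i\in Q}=KM^{-1}\mathbf 1$
\end{algorithmic}
\end{algorithm}

\paragraph{Ranking the other items.}
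A list with $K-1$ calibrated items and one new item gives an equation with a single unknown. Algorithm \ref{alg:br} therefore calibrates a set that contains its current top $K-1$ items, and tests every other surviving candidate in the last position. Only the calibration probes can be far from optimal, and their number does not depend on $L$. If $M$ becomes singular, a denominator vanishes, or a call to \texttt{Calibrate} needs more than $J$ probes, the ranker selects an arbitrary list from then on.

\begin{algorithm}[ht]
\caption{\texttt{BalanceRank}}\label{alg:br}
\begin{algorithmic}[1]
\STATE $\cA\leftarrow[L]$, and $\hat\cR\leftarrow$ any list
\FOR{phases $\ell=1,2,\dots$}
\STATE $\eps_\ell\leftarrow2^{-\ell}$, \ $n_\ell\leftarrow\lceil B/\eps_\ell^2\rceil$, \ $P\leftarrow(\hat\cR(1),\dots,\hat\cR(K-1))$
\STATE Run \texttt{Calibrate}$(Q,n_\ell)$ on any set $Q\subseteq[L]$ of $2K-1$ items that contains $P$
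\STATE For each $i\in\cA\setminus Q$, probe $(P,i)$ for $n_\ell$ rounds and set $\hat\theta_i\leftarrow\big(K-\sum_{j\in P}\hat c_j\hat\theta_j\big)/\hat c_i$
\STATE $\hat p_i\leftarrow1/\max\{\hat\theta_i,1\}$ for $i\in\cA$, and $\hat\cR\leftarrow$ the top $K$ items of $\cA$ in decreasing order of $\hat p$
\STATE $\cA\leftarrow\{i\in\cA:\hat p_i\ge\hat p_{\hat\cR(K)}-2\eps_\ell\}$
\STATE Call the phase \emph{decisive} if $|\cA|=K$ and consecutive estimates in $\hat\cR$ differ by more than $2\eps_\ell$
\STATE If the phase is decisive or $\eps_\ell\le\eps_*$, commit to $\hat\cR$ for all remaining rounds
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Immunity]\label{thm:upper}
Let $L\ge2K-1$. Under Assumption \ref{ass} and any reordering attack, \texttt{BalanceRank} satisfies
\[
R(T)\le13K(JB)^{1/3}T^{2/3}+32K\sqrt{BLT}+K .
\]
Moreover, let $\Delta$ be the smallest gap between consecutive values among the $K+1$ largest $p_i$. If $\Delta>0$ and $T>64JB/\Delta^3$, then with probability at least $1-1/T$ we have $\cR_t=\cR^*$ for all $t>171(J+L)B/\Delta^2$.
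\end{theorem}

So on a fixed instance with $\Delta>0$, every target other than the best item has $\E N_T(\tilde a)=O(\log T)$, however much the attacker spends. The ranker runs in polynomial time and does not use $\chi$. We have not optimized the powers of $K$ and $1/\mu$.

\section{Limits of immunity}

\subsection{Lower bounds}
For fixed $K$, the regret without attacks is $\tilde O(\sqrt{LT})$ \cite{toprank}. Under attack, Example 1 suggests that a ranker must display inferior items in order to sort the good ones. This forces the additional term in Theorem \ref{thm:upper}.

\begin{theorem}[Price of immunity]\label{thm:lower}
Let $\mu\le\chi_K/(16K)$. There is $c>0$, depending only on $K$ and $\chi$, such that $\mathfrak R(T)\ge c\,(T^{2/3}+\sqrt{LT})$ for all $T\ge L>K$. This holds even if the user is known to be independent, or known to be single-click.
\end{theorem}

The adaptive choice of probes in \texttt{Calibrate} is also needed. A family of item sets fixed in advance can require exponential size.

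\begin{proposition}\label{prop}
Let $\chi_1>X/2$ and $\mu\le\chi_K/(16K)$. For every nonempty family of fewer than $2^{K-1}$ item sets of size $K$, there are two attacked instances that have no best item in common and give the same click law on every list whose item set is in the family.
\end{proposition}

For $\chi=(1,1/K,\dots,1/K)$ and $\mu=1/(16K^2)$ the proposition applies, whereas \texttt{Calibrate} makes $O(K\log K)$ probes.

\subsection{The exact threshold}
With fewer than $2K-1$ items, the answer depends on the position bias. Define
\[
q=\max\{2K-L,0\},\qquad \Gamma=1-F(\lfloor q/2\rfloor)-F(\lceil q/2\rceil).
\]
If $F$ is interpolated linearly, then $\Gamma=1-2F(q/2)$. So $\Gamma>0$ says that the first $K-L/2$ positions receive less than half of the attention. This always holds for $L\ge2K-1$.

\begin{theorem}[Trichotomy]\label{thm:tri}
Fix $L>K\ge2$, $\chi$, and $0<\mu\le\chi_K/(16K)$. As $T\to\infty$,
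\[
\mathfrak R(T)=\begin{cases}\Theta(T^{2/3})&\text{if }\Gamma>0,\\ \Theta(T^{4/5})&\text{if }\Gamma=0,\\ \Theta(T)&\text{if }\Gamma<0.\end{cases}
\]
The lower bounds hold for single-click users.
\end{theorem}

For the lower bounds, the attacker splits the items into two groups and gives the first group the same share of attention on every list. The ranker then cannot tell a large share from high attractiveness. When $\Gamma<0$, an interval of shares is available on all lists, and two different instances look identical. When $\Gamma=0$, this interval is a single point, and a difference of $\eps$ in attractiveness can be hidden up to $O(\eps^2)$.

\paragraph{Example 2.}
For $K=10$ and $\chi_k=1/k$, sublinear regret is possible exactly when $L\ge17$. For $L=4$ and $\chi=(0.6,0.4,0.2)$, the rate is $T^{4/5}$. For $L=2K-2$ and $\chi_1>X/2$ it is linear, so the condition $L\ge2K-1$ in Theorem \ref{thm:upper} cannot be weakened.

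\begin{remark}
The last two cases of Theorem \ref{thm:tri} require dependent clicks. For a user known to be independent, the probability that all items of a set $S$ are clicked is $\prod_k\chi_k\prod_{i\in S}\alpha_i$ in any order. Comparing sets that differ in one item then identifies the ranking for every $L>K$. This event can be exponentially rare in $K$, and \texttt{BalanceRank} does not rely on it.
\end{remark}

\section{Related Work}

\paragraph{Attacks and defenses in learning to rank.}
The closest work is \cite{wang}, from which we take list poisoning, its cost and the attacker's goal. List poisoning extends action manipulation in bandits \cite{liulai}. Attacks that alter clicks are studied in \cite{wang,zuo,ofa}, and defenses against limited corruption in \cite{golrezaei,xie,robustcascade}. Reordering has been used to promote songs through playlists \cite{baumann} and to attack listwise language-model recommenders \cite{zhang}. Swap interventions for estimating position bias \cite{joachims} also permute lists, but there the learner knows the permutation. To our knowledge, learning under unlimited hidden reordering has not been analyzed before.

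\paragraph{Bandits with partially specified feedback.}
In Kosoy's imprecise bandits \cite{kosoy}, an adversary chooses each outcome distribution subject to unknown linear constraints, and (\ref{eq:cons}) is a constraint of this type. Regret there compares the collected reward with a maximin value. In our setting that value does not depend on the ranker's order, so such a guarantee does not require learning the order. The trade-off between cheap uninformative actions and costly informative ones is the familiar source of $T^{2/3}$ regret in partial monitoring \cite{bartok}. Proposition \ref{prop} uses Erd\H{o}s's argument for two-colouring hypergraphs \cite{erdos}.

\section{Conclusion}
Reordering is enough to hijack TopRank, but it can be neutralized without any bound on the attacker's cost. We found when this is possible in the position-based model and determined the minimax rate in every case. The optimal dependence on $K$ and $\mu$ remains open. So does the existence of a polynomial-time ranker for $L\le2K-2$, where our upper bound uses $\chi$ and probes all item sets.

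\appendix

\section{Notations}
\begin{center}
\begin{tabular}{l|l}
$\cR_t,\ \tilde\cR_t,\ \cR^*$ & Selected, displayed and optimal lists\\
$C_t,\ \hat c$ & Click vector of a round, and its average over a probe\\
$X,\ \bar\chi,\ F(n)$ & Total attention, mean attention, share of the first $n$ positions\\
$p_i,\ \theta_i$ & $\bar\chi\alpha_i$ and its reciprocal\\
$\mu$ & Lower bound on the click probability of a displayed item\\
$\kappa,\ J,\ B,\ \eps_*$ & Parameters of \texttt{BalanceRank}\\
$q,\ \Gamma$ & $\max\{2K-L,0\}$ and $1-F(\lfloor q/2\rfloor)-F(\lceil q/2\rceil)$
\end{tabular}
\end{center}

\section{Proof of Theorem \ref{thm:mtf}}

\subsection{Introduction of TopRank}
TopRank \cite{toprank} maintains a directed graph on the items, initially without edges. In round $t$ the first block $\cP_t$ consists of the items with no outgoing edge. Removing it and repeating gives the later blocks. Each block is shuffled uniformly, the blocks are concatenated, and the first $K$ items form $\cR_t$.

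Put $U_{tij}=C_{t,i}-C_{t,j}$ if $i$ and $j$ share a block, and $U_{tij}=0$ otherwise. Let $S_{tij}=\sum_{s\le t}U_{sij}$ and $N_{tij}=\sum_{s\le t}|U_{sij}|$. The edge $j\to i$ is added permanently once $N_{tij}>0$ and $S_{tij}\ge\beta(N_{tij})$, where $\beta(N)=\sqrt{2N\ln(c_0T\sqrt N)}$.

The graph stays acyclic under any feedback. Indeed, old edges lead from later blocks to earlier ones. A new edge $j\to i$ needs $U_{tij}=1$, so it stays within a block and leads from an unclicked item to a clicked one. Also, $\cP_t$ can only shrink.

\subsection{Proof of Theorem \ref{thm:mtf}}
\begin{lemma}[Concentration lemma of \cite{toprank}]\label{lem:top}
Let $Y_t\in\{-1,0,1\}$ be adapted to $(\cF_t)$, let $m_t=\E[Y_t\mid\cF_{t-1},Y_t\ne0]$, and let $N_t=\sum_{s\le t}|Y_s|$. With probability at least $1-1/T$, we have $\big|\sum_{s\le t}(Y_s-m_s|Y_s|)\big|<\beta(N_t)$ for all $t\le T$ with $N_t>0$.
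\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:mtf}]
We may assume $T_1<T$. Fix $i\ne\tilde a$, let $\cF_t$ be the history after round $t$, and put $Y_t=(C_{t,\tilde a}-C_{t,i})\mathbf 1\{\tilde a,i\in\cP_t\}$. Suppose both items are in $\cP_t$, and let $b=|\cP_t|$.

If $b\le K$, then $\tilde a$ is displayed first and $i$ is not. If $b>K$, then $\tilde a$ is clicked with probability $(K/b)\chi_1\alpha_{\tilde a}$. The attack never raises $i$, so $i$ is clicked with probability at most $(K/b)\bar\chi\alpha_i$. In both cases $\E[Y_t\mid\cF_{t-1}]\ge gK/L$. In particular $m_t\ge0$ in all rounds, where we set $m_t=0$ if $Y_t$ is surely zero.

Assume the event of Lemma \ref{lem:top} for every $i$. The first edge leaving $\tilde a$ would have to end at some $i\in\cP_t$. Both items would then have been in the first block throughout, so $\sum_{s\le t}Y_s=-S_{ti\tilde a}\le-\beta(N_t)$. This contradicts the lemma. Hence $\tilde a\in\cP_t$ for all $t$.

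By the Azuma--Hoeffding inequality, with probability at least $1-L/T$, every $i$ satisfies
\[
\sum_{t\le T_1}Y_t\ge\sum_{t\le T_1}\E[Y_t\mid\cF_{t-1}]-\sqrt{2T_1\ln T}.
\]
If $i\in\cP_{T_1+1}$, the right side is at least $T_1gK/L-\sqrt{2T_1\ln T}\ge\sqrt{2T_1\ln(c_0T^{3/2})}\ge\beta(T_1)$. The edge $i\to\tilde a$ would then be present, a contradiction. So $\cP_t=\{\tilde a\}$ for $t>T_1$, and \texttt{MTF} changes nothing in those rounds.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Let $\xi_\ell=\mu^3\eps_\ell/(64K^2)$. A completed probe in phase $\ell$ is \emph{good} if $|\langle\hat c,\theta\rangle-K|\le\xi_\ell$ and $\hat c_i\ge\mu/2$ for each of its $K$ items. We use three lemmas.

\begin{lemma}\label{lem:good}
With probability at least $1-1/T$, all completed probes are good.
\end{lemma}
\begin{proof}
Condition on the history at the start of a probe, and let $\Lambda=\ln((K+2)T^2)$. By (\ref{eq:cons}), the variables $\langle C_t,\theta\rangle\in[0,K/\mu]$ have conditional mean $K$. By Azuma--Hoeffding, the first condition fails with probability at most $2\exp(-2n_\ell\xi_\ell^2\mu^2/K^2)\le2e^{-\Lambda}$. Each displayed item has conditional click probability at least $\mu$, so the second fails with probability at most $K\exp(-n_\ell\mu^2/2)\le Ke^{-\Lambda}$. There are at most $T$ probes.
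\end{proof}

\begin{lemma}\label{lem:cal}
If its probes are good, \texttt{Calibrate}$(Q,n_\ell)$ keeps $M$ invertible, stops after at most $J$ probes, and returns estimates with $|\hat\theta_i-\theta_i|\le\mu\eps_\ell/(2K)$ for all $i\in Q$.
\end{lemma}
\begin{proof}
We first show that $|\langle\hat c,d\rangle|\ge\kappa$ in every iteration. If $h\ge-\mu/(4K)$, then one entry of $d$ on $S$ equals $1$ and the others are at least $h$. Hence
\[
\langle\hat c,d\rangle\ge\frac\mu2-(K-1)\frac\mu{4K}\ge\frac\mu4\ge\kappa .
\]
Otherwise all $K$ entries on $S$ are at most $h<-\mu/(4K)$, and $\langle\hat c,d\rangle\le-K\cdot\frac\mu2\cdot\frac\mu{4K}=-\kappa$.

Overwriting row $l$ multiplies $\det M$ by $\langle\hat c,M^{-1}e_l\rangle$. This factor has absolute value at least $\kappa\|M^{-1}e_l\|_\infty>2$. The determinant starts at $(\kappa/4)^{2K-1}$. All rows have Euclidean norm at most $\sqrt K$, so Hadamard's inequality gives $|\det M|\le(\sqrt K)^{2K-1}$. Thus there are at most $J$ iterations.

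If row $l$ still equals $(\kappa/4)e_l^\top$, then $(M^{-1})_{ll}=4/\kappa$ and the loop continues. So at termination every row comes from a probe, and $\|M\theta_Q-K\mathbf 1\|_\infty\le\xi_\ell$. The entries of $M^{-1}$ are then at most $2/\kappa$ in absolute value, which gives
\[
\|\hat\theta_Q-\theta_Q\|_\infty\le2K\cdot\frac2\kappa\,\xi_\ell=\frac{\mu\eps_\ell}{2K}.\qedhere
\]
\end{proof}

For the rest of this section, label the items so that $p_1\ge\dots\ge p_L$.

\begin{lemma}\label{lem:phase}
If all probes are good, the following hold after each completed phase $\ell$.
\begin{enumerate}
\item[(a)] $[K]\subseteq\cA$, and $p_i\ge p_K-4\eps_\ell$ for all $i\in\cA$.
\item[(b)] $p_{\hat\cR(k)}\ge p_k-2\eps_\ell$ for all $k\le K$.
\item[(c)] If the phase is decisive, then $\hat\cR=\cR^*$. If $4\eps_\ell<\Delta$, the phase is decisive.
\end{enumerate}
\end{lemma}
\begin{proof}
For an item $i$ estimated in line 5,
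\[
\hat c_i(\hat\theta_i-\theta_i)=K-\langle\hat c,\theta\rangle-\sum_{j\in P}\hat c_j(\hat\theta_j-\theta_j).
\]
By Lemma \ref{lem:cal}, the right side has absolute value at most $\xi_\ell+(K-1)\mu\eps_\ell/(2K)\le\mu\eps_\ell/2$. So $|\hat\theta_i-\theta_i|\le\eps_\ell$ for every item in $\cA$ at the start of the phase. The map $x\mapsto1/\max\{x,1\}$ is $1$-Lipschitz and sends $\theta_i$ to $p_i$. Hence $|\hat p_i-p_i|\le\eps_\ell$.

By induction, $[K]\subseteq\cA$ at the start of the phase. The $k$-th largest estimate is therefore within $\eps_\ell$ of $p_k$ for $k\le K$, which proves (b). An item $i\le K$ has $\hat p_i\ge p_K-\eps_\ell\ge\hat p_{\hat\cR(K)}-2\eps_\ell$, so it survives. Any survivor has $p_i\ge\hat p_{\hat\cR(K)}-3\eps_\ell\ge p_K-4\eps_\ell$. This proves (a).

In a decisive phase $\cA=[K]$, and estimates that differ by more than $2\eps_\ell$ are correctly ordered. If $4\eps_\ell<\Delta$, then (a) gives $\cA=[K]$, and consecutive estimates differ by at least $\Delta-2\eps_\ell>2\eps_\ell$.
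\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Each round has regret at most $K$. If $\eps_*>1$, the first claim follows from $R(T)\le KT$ and the second is vacuous. So let $\eps_*\le1$. The failure event of Lemma \ref{lem:good} contributes at most $K$, and we assume from now on that all probes are good.

By the stopping rule and Lemma \ref{lem:phase}(c), every phase that is started has $\eps_\ell\ge\max\{\eps_*/2,\Delta/8\}$. Since $n_\ell\le2B/\eps_\ell^2$, summing over these phases gives
\begin{equation}\label{eq:sum}
\sum_\ell n_\ell\le\frac{8B}{3\max\{\eps_*/2,\Delta/8\}^2}.
\end{equation}
We also have $\reg(\cR)=\sum_k(\chi_k/\bar\chi)(p_k-p_{\cR(k)})$, where the weights sum to $K$.

The calibration probes contribute at most $KJ\sum_\ell n_\ell\le11K(JB)^{1/3}T^{2/3}$. By Lemma \ref{lem:phase}(b,c), the rounds after commitment contribute at most $2K\eps_*T=2K(JB)^{1/3}T^{2/3}$.

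Each list $(P,i)$ of phase $\ell$ has regret at most $8K\eps_\ell$. This is trivial for $\ell=1$, and otherwise follows from Lemma \ref{lem:phase}(a,b) for phase $\ell-1$. For any $\eta>0$, these lists contribute at most $32KLB/\eta$ in phases with $\eps_\ell\ge\eta$, and at most $8K\eta T$ in the others. Taking $\eta=2\sqrt{LB/T}$ gives $32K\sqrt{BLT}$ and proves the first claim.

If $T>64JB/\Delta^3$, then $4\eps_*<\Delta$. So the ranker commits only in a decisive phase, and then to $\cR^*$. Each phase makes at most $J+L$ probes. By (\ref{eq:sum}), at most $171(J+L)B/\Delta^2$ rounds are spent probing.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

An \emph{environment} consists of a vector $\alpha$, a joint click law, and a randomized attack that depends only on the current list. Put $a=1/(4K)$. All our environments have $\alpha\in[a/4,2a]^L$. They satisfy Assumption \ref{ass}, and the click probabilities of any list sum to at most $1/2$, so single-click users are well defined.

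We will use the following fact. Consider two independent laws, or two single-click laws, on $K$ items, each with click probabilities summing to at most $1/2$. If the click probabilities of each item have ratio $1+O(\tau)$, then so do the probabilities of each outcome. Bounding the Kullback--Leibler divergence by the chi-square divergence gives
\begin{equation}\label{eq:kl}
\mathrm{KL}=O(\tau^2).
\end{equation}

The next lemma is a standard two-point argument.

\begin{lemma}\label{lem:two}
Let two environments, marked $+$ and $-$, satisfy the following for every list $\cR$.
\begin{enumerate}
\item[(i)] $\reg^+(\cR)+\reg^-(\cR)\ge\delta$.
\item[(ii)] Either the two click laws of $\cR$ coincide, or they satisfy $\mathrm{KL}(+\,\|\,-)\le\lambda$ and $\reg^+(\cR)\ge\omega$.
\end{enumerate}
Then every ranker has $R^+(T)+R^-(T)\ge\frac12\min\{\delta T,\omega/\lambda\}$, where $\omega/0=\infty$.
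\end{lemma}
\begin{proof}
Let $N$ be the expected number of rounds, under $+$, in which the selected list has different click laws. If $\lambda N\ge1/2$, then $R^+(T)\ge\omega/(2\lambda)$. Otherwise, by the chain rule and Pinsker's inequality, the two laws of the ranker's history have total variation distance at most $1/2$. Their minimum then has mass at least $1/2$. Integrating (i) against it and summing over rounds gives $\delta T/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
All implied constants depend only on $K$ and $\chi$, and $\eps>0$ is small in terms of them.

\emph{The term $T^{2/3}$.} Let $\alpha_1^\pm=a(1\pm\eps)$ and $\alpha_2^\pm=a(1\mp\eps)$. Items $3,\dots,K$ have attractiveness $a$, and the others have $a/2$. In both environments the optimal reward is at least $aX+a\eps(\chi_1-\chi_K)$, while $r^+(\cR)+r^-(\cR)\le2aX$ for every list. So (i) holds with $\delta=2a\eps(\chi_1-\chi_K)$.

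If the item set is $[K]$, the attacker displays items $3,\dots,K$ at positions $2,\dots,K-1$, and items $1,2$ at positions $1,K$ in a random order. Let $m=(\chi_1+\chi_K)/2$. The order is biased so that the better of the two items has mean examination probability $m(1-\eps)$ and the worse has $m(1+\eps)$. In both environments, each of the two is then clicked with probability $am(1-\eps^2)$. So the single-click laws coincide. For independent users, the two items are clicked together with probability $a^2(1-\eps^2)\chi_1\chi_K$ in both environments, and the pair is independent of the other clicks. So these laws coincide as well.

Other lists are not attacked. They have $\mathrm{KL}=O(\eps^2)$ by (\ref{eq:kl}). Each contains an item of attractiveness $a/2$, so $r^+\le aX+a\eps\chi_1-a\chi_K/2$ and $\reg^+\ge a\chi_K/4$. Lemma \ref{lem:two} gives regret $\Omega(\min\{\eps T,\eps^{-2}\})$. Take $\eps$ to be a small multiple of $T^{-1/3}$.

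\emph{The term $\sqrt{LT}$.} For $L<2K$ this term is $O(T^{2/3})$, so let $L\ge2K$. We use the usual bandit argument, with no attack. When all items have attractiveness $a$, some item $i$ is selected in at most $KT/L\le T/2$ rounds in expectation. Raise $\alpha_i$ to $a(1+\eps)$, where $\eps$ is a small multiple of $\sqrt{L/T}$. By (\ref{eq:kl}), the two histories have divergence $O(\eps^2KT/L)$, and hence total variation distance at most $1/4$. In the new environment, $i$ is therefore absent for at least $T/4$ rounds in expectation. Each such round has regret $a\eps\chi_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:tri} and Proposition \ref{prop}}

In this section, implied constants may depend on $L,K,\chi,\mu$. If $q\le1$, then $\Gamma\ge1-F(1)>0$. So $\Gamma\le0$ implies $2\le q\le K-1$.

\subsection{Upper bounds}
Let $f_k=\chi_k/X$. For a set $S$ of $K$ items, let $\mathcal X_S\subset\mathbb R^S$ be the convex hull of all assignments of $f_1,\dots,f_K$ to the items of $S$.

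\begin{lemma}\label{lem:stab}
Let $\rho\in(0,\infty)^L$ and $\zeta\ge0$. Suppose that for every $S$ there are $x,y\in\mathcal X_S$ with $\sum_{i\in S}x_i\rho_i\le1+\zeta$ and $\sum_{i\in S}y_i/\rho_i\le1+\zeta$. Then, for all $i$,
\[
|\rho_i-1|\le\frac{3\zeta}{\min\{\Gamma,f_K\}}\quad\text{if }\Gamma>0,\qquad\qquad
\frac{(\rho_i-1)^2}{\rho_i}\le\frac{2\zeta}{f_K}\quad\text{if }\Gamma=0 .
\]
\end{lemma}
\begin{proof}
Label the items so that $\rho_1\ge\dots\ge\rho_L$. Define probability vectors $\pi,\sigma$ on $[L]$ by $\pi_{K+1-k}=f_k$ and $\sigma_{L-K+k}=f_k$ for $k\le K$, with all other entries zero. Apply the hypothesis to the first $K$ items and to the last $K$ items. By the rearrangement inequality,
\begin{equation}\label{eq:ends}
\E_\pi[\rho]\le1+\zeta,\qquad \E_\sigma[1/\rho]\le1+\zeta .
\end{equation}
For $1\le s<L$, let
\[
g_s=\sum_{i\le s}(\pi_i-\sigma_i)=1-F\big((K-s)_+\big)-F\big((s-L+K)_+\big).
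\]
If both arguments of $F$ are positive, they sum to $q$, and concavity gives $g_s\ge\Gamma$. Otherwise one is zero and the other is at most $K-1$, so $g_s\ge f_K$. Thus $g_s\ge\gamma:=\min\{\Gamma,f_K\}\ge0$. For every nonincreasing sequence $\phi$, summation by parts gives
\begin{equation}\label{eq:abel}
\E_\pi[\phi]-\E_\sigma[\phi]=\sum_{s<L}g_s(\phi_s-\phi_{s+1})\ge\gamma(\phi_1-\phi_L).
\end{equation}

Suppose $\Gamma>0$. Since $\rho_i+1/\rho_i\ge2$, (\ref{eq:ends}) gives $\E_\sigma[\rho]\ge1-\zeta$. Hence $\rho_1\ge1-\zeta$ and $\rho_L\le1+\zeta$. By (\ref{eq:abel}), also $\rho_1-\rho_L\le2\zeta/\gamma$. The first claim follows.

Suppose $\Gamma=0$. Applying (\ref{eq:abel}) to $\rho$ and to $-1/\rho$ gives $\E_\sigma[\rho]\le1+\zeta$ and $\E_\pi[1/\rho]\le1+\zeta$. So the nonnegative quantity $\rho_i+1/\rho_i-2=(\rho_i-1)^2/\rho_i$ has mean at most $2\zeta$ under both $\pi$ and $\sigma$. Since $L<2K$, every item has mass at least $f_K$ under one of them.
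\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:tri}]
The bound $KT$ is trivial, so let $\Gamma\ge0$. The ranker probes each of the $W=\binom LK$ item sets for $n$ rounds and obtains averages $\hat c^S$. It chooses $\hat\alpha\in[\mu,1]^L$ and $\hat x^S\in\mathcal X_S$ to minimize
\[
\max_{S,\ i\in S}\big|\hat c^S_i-X\hat\alpha_i\hat x^S_i\big| .
\]
It then commits to the optimal list for $\hat\alpha$.

Let $x^S\in\mathcal X_S$ be the true shares of attention, averaged over the probe of $S$, and let $\eta=\max_{S,i}|\hat c^S_i-X\alpha_ix^S_i|$. Each difference is an average of $n$ martingale differences of variance at most $1/4$. So $\E\eta^2\le KW/(4n)$.

The true parameters are feasible in the minimization, which gives $|\alpha_ix^S_i-\hat\alpha_i\hat x^S_i|\le2\eta/X$. Divide by $\hat\alpha_i$, or by $\alpha_i$, and sum over $i\in S$. This shows that $\rho_i=\alpha_i/\hat\alpha_i$ satisfies the hypothesis of Lemma \ref{lem:stab} with $\zeta=2K\eta/(X\mu)$. Moreover, $|\alpha_i-\hat\alpha_i|\le|\rho_i-1|$ and $(\alpha_i-\hat\alpha_i)^2\le(\rho_i-1)^2/\rho_i$. Hence $\E\|\hat\alpha-\alpha\|_\infty$ is $O(n^{-1/2})$ if $\Gamma>0$, and $O(n^{-1/4})$ if $\Gamma=0$. Finally,
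\[
R(T)\le KWn+2XT\,\E\|\hat\alpha-\alpha\|_\infty .
\]
Take $n=\lceil T^{2/3}\rceil$ in the first case and $n=\lceil T^{4/5}\rceil$ in the second.
\end{proof}

\subsection{Lower bounds}
Users are single-click throughout, so the law of the feedback is determined by the items' click probabilities.

\begin{lemma}\label{lem:share}
Partition the items into groups $U$ and $V$, and consider a list with $n$ items of $U$, where $0<n<K$. For every $w\in I_n:=[1-F(K-n),F(n)]$, there is a randomized reordering that gives mean examination probability $Xw/n$ to each listed item of $U$, and $X(1-w)/(K-n)$ to each listed item of $V$.
\end{lemma}
\begin{proof}
Shuffle each group uniformly. Displaying $U$ first gives $w=F(n)$, and displaying $U$ last gives $w=1-F(K-n)$. Mix these two choices.
\end{proof}

We call $w$ the \emph{share} of $U$. Given $u_0\in(0,1)$, a small $\eps>0$ and numbers $b_i\in\{a/2,a\}$, put $u_\pm=u_0\pm\eps$ and
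\begin{equation}\label{eq:inst}
\alpha_i^\pm=b_i\frac{u_0}{u_\pm}\quad(i\in U),\qquad\qquad\alpha_i^\pm=b_i\frac{1-u_0}{1-u_\pm}\quad(i\in V).
\end{equation}
If the attacker uses share $u_\pm$ under $\alpha^\pm$, the click probabilities are
\begin{equation}\label{eq:same}
\frac{b_iXu_0}{n}\quad(i\in U),\qquad\qquad\frac{b_iX(1-u_0)}{K-n}\quad(i\in V).
\end{equation}
These do not depend on the sign.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:tri}]
Theorem \ref{thm:lower} covers $\Gamma>0$, so let $\Gamma\le0$. Put $j=\lfloor q/2\rfloor\ge1$ and $j'=\lceil q/2\rceil$. Partition the items with $|U|=K-j'$ and $|V|=K-j$. Since $q\le K-1$, we have $|U|\ge j+1$ and $|V|\ge j'+1$. Every list contains $n$ items of $U$ for some $j\le n\le K-j'$.

Fix $z\in U$. Let $b_z=a/2$, and $b_i=a$ for $i\ne z$. Put $u=F(j)$ and use the instances (\ref{eq:inst}) with $u_0=u-\eps$. Then $u_+=u$ and $u_-=u-2\eps$.

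\emph{The attack.} The upper end of $I_n$ is at least $u$. Its lower end is at most $1-F(j')=u+\Gamma$, with equality only if $n=|U|$. Call a list \emph{exceptional} if $\Gamma=0$ and the list contains all of $U$. For small $\eps$, every other list has $u_\pm\in I_n$. On those lists the attacker uses share $u_\pm$, and the two click laws coincide by (\ref{eq:same}).

An exceptional list has $I_n=[u,F(|U|)]$ with $F(|U|)>u$. There the attacker uses share $u_\pm+2\eps\in[u,u+2\eps]\subseteq I_n$. This multiplies (\ref{eq:same}) by $1+2\eps/u_\pm$ on $U$ and by $1-2\eps/(1-u_\pm)$ on $V$. The factors for the two signs differ by $O(\eps^2)$, so (\ref{eq:kl}) gives $\mathrm{KL}=O(\eps^4)$.

\emph{Lists containing $z$.} Replacing $z$ by an unlisted item gains at least $\chi_K(a/2-O(\eps))$. So these lists have $\reg^+\ge a\chi_K/4$. They include all exceptional lists.

\emph{Lists avoiding $z$.} Let $w(\cR)=\sum_{k:\cR(k)\in U}f_k$. Among lists avoiding $z$, the values $w_1=F(|U|-1)$ and $w_0=1-F(|V|)$ are attained, by putting all of $U\setminus\{z\}$ first or all of $V$ first. Both $|U|-1$ and $|V|$ lie strictly between $0$ and $K$. Hence
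\[
w_1-w_0>\frac{|U|-1+|V|}{K}-1=\frac{L-1}K-1\ge0 .
\]
Under $-$, the items of $U\setminus\{z\}$ are more attractive than those of $V$ by at least $a\eps$. Under $+$, the reverse holds. On lists avoiding $z$, each reward is an affine function of $w(\cR)\in[w_0,w_1]$. Therefore
\[
\reg^-(\cR)+\reg^+(\cR)\ge Xa\eps\big[(w_1-w(\cR))+(w(\cR)-w_0)\big]=Xa\eps(w_1-w_0).
\]

For small $\eps$, Lemma \ref{lem:two} now applies with $\delta=Xa\eps(w_1-w_0)$ and $\omega=a\chi_K/4$. If $\Gamma<0$, no list is exceptional, so $\lambda=0$ and a fixed $\eps$ gives regret $\Omega(T)$. If $\Gamma=0$, the regret is $\Omega(\min\{\eps T,\eps^{-4}\})$, and $\eps=T^{-1/5}$ gives $\Omega(T^{4/5})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Assign each item to $U$ or $V$ by a fair coin. A given set of $K$ items lies within one group with probability $2^{1-K}$. By the union bound, some partition splits every set in the family. For $0<n<K$ we have $I_n\supseteq[1-F(1),F(1)]$, and $1/2$ is an interior point of this interval. Use (\ref{eq:inst}) with $u_0=1/2$, all $b_i=a$, and a small $\eps$. By (\ref{eq:same}), the click laws coincide on the family. The best items are those of $U$ under $-$ and those of $V$ under $+$.
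\end{proof}

\end{document}
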